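# Sharp Lower Bounds for the Stochastic Haugazeau Method, with an Application to Chebyshev Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Haugazeau method with independent draws, on problems in which a drawn constraint is within $t$ of being active at the solution with probability $O(t^q)$. Assume a Slater condition, an angle condition, and block sizes below an explicit threshold. We show that the objective gap after $m$ draws is then almost surely not $o(m^{-1/(q+1)})$, whatever the weights and relaxations. Under a matching error bound, this is the exact order for the usual parameter rules. For the regularized Chebyshev center problem of a polytope in $\mathbb R^N$, with $N\ge2$ and a distant enough starting point, the order is $m^{-1/(N+1)}$ for every fixed block size, although the same draws determine the optimal value to within $O(m^{-1/N})$. For the centered regular simplex and blocks of size $m^\kappa$, $0\le\kappa<1$, the best exponent is $\max\{1/(N+1),(1+N\kappa)/(N(N+1))\}$.

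**Keywords.** best approximation, Chebyshev center, lower bound, stochastic algorithm.

## 1. Introduction

Let $\mathsf H$ be a separable real Hilbert space. For $x,y,r\in\mathsf H$, set $H(x,y)=\{u\in\mathsf H:\langle u-y,x-y\rangle\le0\}$, and let $Q(x,y,r)$ be the projection of $x$ onto $H(x,y)\cap H(y,r)$ when this set is nonempty.

Haugazeau [6] used $Q$ to project a point onto a finite intersection of convex sets. Parallel and extrapolated block versions followed in [12, 3]. Madariaga [8] recently randomized the choice of the sets, which allows uncountably many of them. Let $(T_y)_{y\in K}$ be a jointly measurable family of firmly quasinonexpansive operators, let $k$ be a $K$-valued random variable, and suppose that the closed convex set
$$Z=\{u\in\mathsf H: u\in\operatorname{Fix}T_k\ \text{a.s.}\}$$
is nonempty. Fix a deterministic point $x_0\notin Z$, and set $z=\operatorname{proj}_Zx_0$ and $d=\|z-x_0\|$. We consider the following form of the method.

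**Algorithm 1.1.** Let $(k_i)_{i\ge1}$ be independent copies of $k$, and let $(M_n)_{n\in\mathbb N}$ be deterministic positive integers. Set $m_0=0$, $m_{n+1}=m_n+M_n$, and $I_n=\{m_n+1,\dots,m_{n+1}\}$. For $n=0,1,\dots$, iterate
$$
\left\lfloor
\begin{array}{l}
g_i=T_{k_i}x_n-x_n\quad(i\in I_n)\\
\text{take }\lambda_n\in[0,1]\text{ and weights }\beta_i\ge0\text{ with }\sum_{i\in I_n}\beta_i=1\\
\bar g_n=\sum_{i\in I_n}\beta_ig_i\\
L_n=\sum_{i\in I_n}\beta_i\|g_i\|^2/\|\bar g_n\|^2\quad(L_n=1\text{ if }\bar g_n=0)\\
r_n=x_n+\lambda_nL_n\bar g_n\\
x_{n+1}=Q(x_0,x_n,r_n).
\end{array}\right.
$$

By [8, Theorem 4.3], $x_n\to z$ almost surely and in mean square. That theorem assumes demiclosedness, a constant block size, and positive lower bounds on the relaxations and on the weight of the largest $\|g_i\|$. It gives no rate. We ask which rate holds, and how much blocks, weights, and extrapolation can improve it. The cost of $x_n$ is the number $m_n$ of operator evaluations, and its error is the objective gap
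$$G_n=G(x_n),\qquad\text{where}\quad G(x)=d^2-\|x-x_0\|^2 .$$

Our results concern problems in which a drawn constraint is within $t$ of being active at $z$ with probability $O(t^q)$. This excludes finite families.

- Under a Slater condition and an angle condition, and for block sizes below an explicit threshold, $\limsup m_n^{1/(q+1)}G_n$ is at least a positive constant that does not depend on the block sizes. The weights and relaxations may even depend on $z$ and on future draws (Theorem 3.1).
- Under an additional error bound, $m_n^{-1/(q+1)}$ is the exact order for nonanticipating parameters chosen as in [8] (Theorem 3.2).
- In the Chebyshev center problem of [8, Section 5], with a distant enough starting point, these hypotheses hold with $q=N$ for every full-dimensional convex polytope in $\mathbb R^N$, $N\ge2$ (Corollary 4.2).
- For the centered regular simplex and $M_n=\lfloor m_n^\kappa\rfloor$, we determine the best exponent for every $\kappa\in[0,1[$. It exceeds that of the one-draw method if and only if $\kappa>1-1/N$ (Theorem 4.4).

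The reason for the lower bound is as follows. The stored half-space $H(x_0,x_n)$ is a nonnegative combination of past cuts. For the gap to be of order $t$, a fixed share of this combination must come from draws that are within $O(t)$ of being active. Each of these enters with a coefficient bounded by a multiple of the step length, while the squared step lengths sum to at most the gap. The method therefore needs about $1/t$ such draws.

The closest rate result is due to Pang [11]. For finitely many constraints that satisfy a linear metric inequality, he proves an $O(1/n)$ bound on the gap of the deterministic method and shows that it is attained. Our upper bound uses the same recursion for $1/G_n$. Comparing the sum of the steps with the sum of their squares goes back to the Frank–Wolfe lower bound of Canon and Cullum [2]. Rates for other methods with sampled constraints have been obtained under linear regularity [10] or with a square-integrable Lagrange multiplier [4]. Neither is available here, since almost no constraint is active. Our benchmark is the scenario approach, which keeps all the drawn constraints. Its error is bounded in [7, 9] through tail conditions related to ours.

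Section 2 contains the assumptions and three lemmas. Section 3 proves the general bounds, and Section 4 treats Chebyshev centers.

## 2. Notation and background

### 2.1. Notation

We refer to [1] for convex analysis. $B(u;\varrho)$ is a closed ball. We write $\alpha_n\asymp\alpha_n'$ if the ratio eventually lies between two positive constants. Set
$$\ell_n=\|x_n-x_0\|,\qquad s_n=\|x_{n+1}-x_n\|,\qquad \eta_n(u)=\langle u-x_n,x_n-x_0\rangle .$$

A *run* is a sequence produced by Algorithm 1.1 from one realization of the draws and an arbitrary choice of weights and relaxations. A random run is *regular* if there are a constant $\gamma>0$ and a filtration $(\mathcal F_n)$ such that $x_n$ is $\mathcal F_n$-measurable, the block $(k_i)_{i\in I_n}$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, and $s_n\ge\gamma\max_{i\in I_n}\|g_i\|$.

Each result specifies which of the following conditions it uses. All constants are positive.

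**(A1)** $Z$ contains a ball $B(\hat z;\varrho)$.

**(A2)** There is a measurable $\sigma\colon K\to[0,+\infty[$ such that $B(z;\sigma(k))\subset\operatorname{Fix}T_k$ a.s., and $\mathsf P(\sigma(k)\le t)\le Ct^q$ for every $t>0$.

**(A3)** There are an integer $J\ge2$ and constants $\theta,\tau$ such that, whenever $x\in B(z;\tau)$, $y_j\in K$, $\sigma(y_j)\le\tau$, and $\alpha_j\ge0$,
$$\operatorname{dist}\Big(\sum_{j=1}^{J-1}\alpha_j(T_{y_j}x-x),\ \mathbb R(x-x_0)\Big)\ge\theta\sum_{j=1}^{J-1}\alpha_j\|T_{y_j}x-x\|.$$

**(A4)** For every $x\in B(x_0;d)$, $\mathsf P(\|T_kx-x\|\ge cG(x))\ge cG(x)^q$.

**(A5)** For every $x\in B(x_0;d)$, $\mathsf P(\|T_kx-x\|\ge c\|x-z\|)\ge c\|x-z\|^q$.

Condition (A3) says that at least $J$ nearly active constraints are needed to reproduce the direction $z-x_0$. We write $\sigma_i=\sigma(k_i)$. Since $Z$ is separable and the fixed point sets are closed, we may discard a null set and assume that $Z\subset\operatorname{Fix}T_{k_i}$ for all $i$. Under (A2), we likewise assume that $\sigma_i>0$ and $B(z;\sigma_i)\subset\operatorname{Fix}T_{k_i}$.

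We always suppose that $M_n=O(m_n^\kappa)$ for some $\kappa\in[0,1[$, so that $m_{n+1}\le2m_n$ for large $n$. Set
$$a_0=\frac1{q+1},\qquad a_1=\frac{1+(J-1)\kappa}{Jq},\qquad \kappa^*=\frac{(J-1)q-1}{(J-1)(q+1)}.$$
The blocks are *small* if $\kappa<\kappa^*$, which is equivalent to $a_1<a_0$, or if $M_n<J$ for all $n$, in which case we take $\kappa=0$. In both cases $\kappa<qa_0$.

### 2.2. Preliminary results

Items (i) and (ii) below are standard; see [3, 8].

**Lemma 2.1.** *Every run is well defined and satisfies the following for all $n$.*

*(i) $Z\subset H(x_0,x_n)$, $G_n=\|x_n-z\|^2+2\eta_n(z)$, and $\|x_n-z\|^2\le G_n\le2d\|x_n-z\|$.*

*(ii) $\lambda_n^2\sum_{i\in I_n}\beta_i\|g_i\|^2\le s_n^2\le G_n-G_{n+1}$.*

*(iii) There are $\mu_n,\nu_n\ge0$ such that*
$$x_{n+1}-x_0=\mu_n(x_n-x_0)+\nu_n\bar g_n\tag{2.1}$$
*and $\eta_{n+1}(u)\ge\mu_n\eta_n(u)$ for all $u\in Z$. Under (A2), set $w_i=\nu_n\beta_i\|g_i\|$ and $\Delta_n(t)=t\ell_n-\eta_n(z)$. Then, for every $t\ge0$,*
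$$\Delta_{n+1}(t)\le\mu_n\Delta_n(t)+\sum_{i\in I_n}w_i(t-\sigma_i).\tag{2.2}$$

*Proof.* Firm quasinonexpansiveness gives $\langle u-x_n,g_i\rangle\ge\|g_i\|^2$ for $u\in\operatorname{Fix}T_{k_i}$. Hence, if $B(u;\varrho_i)\subset\operatorname{Fix}T_{k_i}$ with $\varrho_i\ge0$, then $\langle u-x_n,g_i\rangle\ge\|g_i\|^2+\varrho_i\|g_i\|$. If this holds for all $i\in I_n$, averaging and using $\lambda_n\le1$ gives
$$\langle u-r_n,\bar g_n\rangle\ge\sum_{i\in I_n}\beta_i\varrho_i\|g_i\|.\tag{2.3}$$

(i): By (2.3) with $\varrho_i=0$, $Z\subset H(x_n,r_n)$. If also $Z\subset H(x_0,x_n)$, then $x_{n+1}$ exists, and the characterization of projections gives $Z\subset H(x_0,x_{n+1})$. The inclusion follows by induction, so $\eta_n(z)\ge0$. Expanding $d^2=\|(z-x_n)+(x_n-x_0)\|^2$ gives the identity. Finally, $G_n\le2d(d-\ell_n)\le2d\|x_n-z\|$.

(ii): Since $x_{n+1}\in H(x_0,x_n)$, we have $\ell_{n+1}^2\ge\ell_n^2+s_n^2$. If $\bar g_n=0$, then $\sum\beta_i\|g_i\|^2\le\langle z-x_n,\bar g_n\rangle=0$. Otherwise $L_n\ge1$, and $x_{n+1}\in H(x_n,r_n)$ gives $s_n^2\ge\|r_n-x_n\|^2=\lambda_n^2L_n\sum\beta_i\|g_i\|^2$.

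(iii): If $r_n=x_n$, then $x_{n+1}=x_n$, and we take $(\mu_n,\nu_n)=(1,0)$. Otherwise, let $\mu_n,\nu_n$ be Karush–Kuhn–Tucker (KKT) multipliers for the projection of $x_0$ onto $\{u:\eta_n(u)\ge0,\ \langle u-r_n,\bar g_n\rangle\ge0\}$. Then (2.1) holds, and complementary slackness gives
$$\eta_{n+1}(u)=\mu_n\eta_n(u)+\nu_n\langle u-r_n,\bar g_n\rangle.$$
By (2.3), $\eta_{n+1}\ge\mu_n\eta_n$ on $Z$, and $\eta_{n+1}(z)\ge\mu_n\eta_n(z)+\sum w_i\sigma_i$. By (2.1), $\ell_{n+1}\le\mu_n\ell_n+\sum w_i$. These two inequalities yield (2.2). ∎

**Example 2.2.** The following runs are regular.

(i) The parameters are nonanticipating, $\lambda_n\ge\varepsilon>0$, and a largest $\|g_i\|$ has weight at least $\delta>0$, as in [8, Theorem 4.3]. By Lemma 2.1(ii), we may take $\gamma=\varepsilon\sqrt\delta$.

(ii) In the *fully corrective run*, $x_{n+1}$ is the projection of $x_0$ onto $H(x_0,x_n)\cap\bigcap_{i\in I_n}H(x_n,T_{k_i}x_n)$. Here $\gamma=1$. To see that this is a run, suppose that some $g_i\ne0$, and write the KKT condition as $x_{n+1}-x_0=\mu_n(x_n-x_0)+\sum\alpha_ig_i$. The last sum is nonzero because $x_{n+1}\ne x_n$. With $\nu_n=\sum\alpha_i$, $\beta_i=\alpha_i/\nu_n$, and $\lambda_n=1$, the point $x_{n+1}$ satisfies the KKT conditions for $Q(x_0,x_n,r_n)$. With these multipliers, $w_i>0$ implies that $x_{n+1}$ lies on the boundary of $H(x_n,T_{k_i}x_n)$.

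Set $\Lambda=1+2/\theta$. Let $\chi_n(t)=1$ if $\min_{i\in I_n}\sigma_i\le t$, and $\chi_n(t)=0$ otherwise.

**Lemma 2.3.** *Assume (A2) and (A3). Suppose that $x_n\in B(z;\tau)$, that $0\le\Lambda t\le\tau$, and that fewer than $J$ indices $i\in I_n$ satisfy $\sigma_i\le\Lambda t$. Then*
$$\sum_{i\in I_n}w_i(t-\sigma_i)\le\frac{2t}\theta\,s_n\chi_n(t).$$

*Proof.* We may assume that the left side is positive, so that $t>0$ and $\chi_n(t)=1$. Set $W=\sum_{\sigma_i\le t}w_i$ and $W'=\sum_{\sigma_i>\Lambda t}w_i$. The left side is at most $tW-(\Lambda-1)tW'$. It is therefore at most $tW$, and $W'\le\theta W/2$. By (2.1) and (A3),
$$s_n\ge\operatorname{dist}\big(\nu_n\bar g_n,\mathbb R(x_n-x_0)\big)\ge\theta\sum_{\sigma_i\le\Lambda t}w_i-W'\ge\frac{\theta W}2.\qquad∎$$

**Lemma 2.4.** *Under (A2), the following hold almost surely.*

*(i) For all large integers $h$ and all $t>0$, $\#\{i\le2^h:\sigma_i\le t\}\le h+e^2C2^ht^q$.*

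*(ii) For every $a>a_1$ and all large $n$, fewer than $J$ indices $i\in I_n$ satisfy $\sigma_i\le m_n^{-a}$.*

*Proof.* (i): For integers $j\ge h\ge1$, define $t_{h,j}$ by $e^2C2^ht_{h,j}^q=j$. The probability that at least $j$ indices $i\le2^h$ satisfy $\sigma_i\le t_{h,j}$ is at most $(eC2^ht_{h,j}^q/j)^j=e^{-j}$. These bounds are summable over all pairs $(h,j)$, so almost surely none of these events occurs for large $h$. Given $t$, take $j=\max\{h,\lceil e^2C2^ht^q\rceil\}$.

(ii): It suffices to treat rational $a$. Set $\epsilon=Jq(a-a_1)>0$. The assertion fails at $n$ with probability at most $(CM_nm_n^{-aq})^J=O(M_nm_{n+1}^{-1-\epsilon})$. This is summable, since $M_nm_{n+1}^{-1-\epsilon}\le\int_{m_n}^{m_{n+1}}u^{-1-\epsilon}\,du$. The Borel–Cantelli lemma completes the proof. ∎

## 3. Convergence analysis

We first prove the lower bound. Its exceptional null set depends only on the draws.

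**Theorem 3.1.** *Assume (A1)–(A3). There is $c_0>0$, independent of the block sizes, such that almost surely every run has the following properties.*

*(i) If $a>\max\{a_0,a_1\}$, then $\limsup m_n^aG_n=+\infty$.*

*(ii) Suppose that the blocks are small. If $\limsup m_n^{a_0}G_n<A<+\infty$, then $\liminf m_n^{a_0}G_n\ge c_0A^{-1/q}$. In particular,*
$$\limsup m_n^{1/(q+1)}G_n\ge c_0^{q/(q+1)}.$$

*Proof.* Fix a realization that satisfies Lemma 2.4, and a run with $\limsup m_n^{a_0}G_n<A$. Then $x_n\to z$ and $\ell_n\to d$. Let $a\ge a_0$, and suppose that $a>a_1$ or that $M_n<J$ for all $n$. Let $b>0$ and $t_n=bm_n^{-a}$. We claim that there is $c_1>0$, depending only on the problem, such that
$$\limsup A(m_n^{a_0}t_n)^q\le c_1\quad\Longrightarrow\quad G_n\ge t_n\ell_n\ \text{ for all large }n.\tag{3.1}$$

Choose $n_0\ge1$ so that, for all $j\ge n_0$,
$$x_j\in B(z;\tau),\quad \ell_j\ge d/2,\quad G_j\le Am_j^{-a_0},\quad m_{j+1}\le2m_j,\quad\Lambda t_j\le\tau,$$
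and fewer than $J$ indices $i\in I_j$ satisfy $\sigma_i\le\Lambda t_j$. When $a>a_1$, the last requirement follows from Lemma 2.4(ii), applied with an exponent in $]a_1,a[$. We also require that Lemma 2.4(i) hold for $h\ge h_0=\lceil\log_2m_{n_0}\rceil$.

Let $n>n_0$ be so large that $t=t_n$ satisfies $t\le\min_{i\le m_{n_0}}\sigma_i$. Since $\Delta_0(t)=0$, (2.2) gives $\Delta_{n_0}(t)\le0$. For $n_0\le j<n$ we have $t\le t_j$, so Lemma 2.3 applies at iteration $j$. Hence
$$\Delta_n(t)\le\frac{2t}\theta\sum_{j=n_0}^{n-1}\mu_{j+1}\cdots\mu_{n-1}\,s_j\chi_j(t).$$
Since $B(\hat z;\varrho)\subset H(x_0,x_j)$, we have $\varrho\ell_j\le\eta_j(\hat z)\le\|\hat z-x_0\|\ell_j$. Lemma 2.1(iii) then gives
$$\mu_{j+1}\cdots\mu_{n-1}\le\frac{\eta_n(\hat z)}{\eta_{j+1}(\hat z)}\le\frac{2\|\hat z-x_0\|\ell_n}{\varrho d}.$$
Thus, with $C_1=4\|\hat z-x_0\|/(\theta\varrho d)$,
$$\Delta_n(t)\le C_1t\ell_n\Sigma_n,\qquad\text{where}\quad\Sigma_n=\sum_{j=n_0}^{n-1}s_j\chi_j(t).\tag{3.2}$$

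Group the indices $j$ in this sum according to the integer $h$ with $2^{h-1}<m_{j+1}\le2^h$. Every nonempty group has $h\ge h_0$ and $2^h<2m_n$. Its first index $j$ satisfies $m_j>2^{h-2}$. By Lemma 2.1(ii), the squared steps of the group therefore sum to at most $G_j\le4A2^{-ha_0}$. By Lemma 2.4(i), at most $h+e^2C2^ht^q$ of its indices have $\chi_j(t)=1$. The Cauchy–Schwarz inequality in each group and the identity $1-a_0=qa_0$ yield
$$
\begin{aligned}
\Sigma_n&\le2\sqrt A\sum_{h\ge h_0}\sqrt h\,2^{-ha_0/2}+2e\sqrt{ACt^q}\sum_{1\le2^h<2m_n}2^{hqa_0/2}\\
&\le2\sqrt A\sum_{h\ge h_0}\sqrt h\,2^{-ha_0/2}+C_2\sqrt{A(m_n^{a_0}t)^q},
\end{aligned}
$$
where $C_2$ depends only on $C$ and $q$. We may take $n_0$ so large that the first term is at most $1/(4C_1)$. With $c_1=(5C_1C_2)^{-2}$, the hypothesis of (3.1) makes the second term at most $1/(4C_1)$ for large $n$. Then (3.2) gives $\Delta_n(t)\le t\ell_n/2$, so $G_n\ge2\eta_n(z)\ge t\ell_n$. This proves (3.1).

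(i): Suppose that $(m_n^aG_n)$ is bounded. Then (3.1) applies with $A=1$ and every $b>0$. Hence $\liminf m_n^aG_n\ge bd$ for every $b$, a contradiction.

(ii): Apply (3.1) with $a=a_0$ and $b=(c_1/A)^{1/q}$, and set $c_0=dc_1^{1/q}$. For the last assertion, we may assume that the upper limit is finite, and we let $A$ decrease to it. ∎

We next show that regular runs attain this bound.

**Theorem 3.2.** *Assume (A1)–(A4), suppose that the blocks are small, and consider a regular run. Then the following hold.*

*(i) $G_n\asymp m_n^{-1/(q+1)}$ a.s., with deterministic constants.*

*(ii) $\mathsf EG_n\asymp m_n^{-1/(q+1)}$ and $\liminf m_n^{2/(q+1)}\mathsf E\|x_n-z\|^2>0$.*

*(iii) If (A5) holds and the block size is constant, then $\mathsf E\|x_n-z\|^2\asymp n^{-2/(q+1)}$.*

*Proof.* (i) and (ii): Let $E_j$ be the event that $\|g_i\|\ge cG_j$ for some $i\in I_j$, and set $Y_n=\sum_{j<n}1_{E_j}$. Fix $t>0$. On $E_j$, Lemma 2.1(ii) gives $G_{j+1}\le G_j-\gamma^2c^2G_j^2$, so $1/G_{j+1}\ge1/G_j+\gamma^2c^2$ if $G_{j+1}>0$. Hence $Y_n\le1/(\gamma^2c^2t)$ on $[G_n>t]$.

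Set $\pi_j=\min\{1,cM_jt^q\}$. On $[G_j>t]$, (A4) gives $\mathsf P(E_j\mid\mathcal F_j)\ge1-\exp(-cM_jt^q)\ge\pi_j/2$, and thus $\mathsf E(\exp(-1_{E_j})\mid\mathcal F_j)\le e^{-\pi_j/4}$. Since $(G_n)$ is nonincreasing, $1_{[G_n>t]}\exp(-Y_n+\frac14\sum_{j<n}\pi_j)$ is a supermartingale. Therefore, for arbitrary block sizes,
$$\mathsf P(G_n>t)\le\exp\Big(\frac1{\gamma^2c^2t}-\frac14\sum_{j<n}\min\{1,cM_jt^q\}\Big).\tag{3.3}$$

Take $t=Am_n^{-a_0}$. Since $\kappa<qa_0$, the sum equals $cA^qm_n^{a_0}$ for large $n$. If the constant $A$ is large enough, the right side of (3.3) is then at most $\exp(-m_n^{a_0})$. As $m_n\ge n$ and $G_n\le d^2$, we obtain $\limsup m_n^{a_0}G_n\le A$ a.s., and
$$\mathsf EG_n^p=O(m_n^{-pa_0})\quad\text{for every }p>0.\tag{3.4}$$
The lower bounds follow from Theorem 3.1(ii), Lemma 2.1(i), and Fatou's lemma.

(iii): Let $M$ be the block size. Since the blocks are small, $M<J$ or $Jq>q+1$. Write $\eta_n=\eta_n(z)$. Lemma 2.1 gives
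$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-s_n^2+2(\eta_n-\eta_{n+1}).\tag{3.5}$$
Choose $\epsilon_0>0$ so that $G_n\le\epsilon_0$ implies $x_n\in B(z;\tau)$, $\ell_n\ge d/2$, and $\Lambda G_n/d\le\tau$. Let $F_n$ be the event that $G_n>\epsilon_0$ or that at least $J$ indices $i\in I_n$ satisfy $\sigma_i\le\Lambda G_n/d$. By (A2), $\mathsf P(F_n\mid\mathcal F_n)=O(G_n^{q+1})$ and $\mathsf E(\chi_n(G_n/d)\mid\mathcal F_n)=O(G_n^q)$, with deterministic constants.

On $F_n$, we use $2(\eta_n-\eta_{n+1})\le G_n$. Off $F_n$, take $t=\eta_n/\ell_n\le G_n/d$. Then $\Delta_n(t)=0$ and $\eta_n-\eta_{n+1}\le\Delta_{n+1}(t)$. By (2.2) and Lemma 2.3,
$$2(\eta_n-\eta_{n+1})\le\frac{4t}\theta s_n\chi_n(t)\le\frac{s_n^2}2+\frac{8G_n^2}{\theta^2d^2}\chi_n(G_n/d).$$
Moreover, (A5) gives $\mathsf E(s_n^2\mid\mathcal F_n)\ge\gamma^2c^3\|x_n-z\|^{q+2}$. Set $D_n=\mathsf E\|x_n-z\|^2\le d^2$. Taking expectations in (3.5), and using Jensen's inequality and (3.4) with $p=q+2$, we find constants $c',C'>0$ such that, for $n\ge1$,
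$$D_{n+1}\le\phi(D_n)+C'n^{-1-a_0},\qquad\text{where}\quad\phi(u)=u-c'u^{1+q/2}.$$
Decrease $c'$ so that $\phi$ is increasing on $[0,4d^2]$. Set $b_n=Bn^{-2a_0}$, where $B\ge d^2$ and $c'B^{1+q/2}\ge2B+C'$. Since $b_n-b_{n+1}\le2Bn^{-1-a_0}$, we have $\phi(b_n)+C'n^{-1-a_0}\le b_{n+1}$.

We prove $D_n\le b_n$ by induction, the case $n=1$ being clear. If $b_{n+1}\ge d^2$, there is nothing to prove. Otherwise $b_n\le4b_{n+1}<4d^2$, so $\phi(D_n)\le\phi(b_n)$ and $D_{n+1}\le b_{n+1}$. Together with (ii), this proves (iii). ∎

**Remark 3.3.**

(i) For finite families, [8, Remark 4.8(iii)] anticipates a substantial acceleration from extrapolated blocks. In the setting of Theorem 3.2, blocks can reduce the number of iterations. However, since $c_0$ does not depend on the block sizes, small blocks improve $\limsup m_n^{a_0}G_n$ over the one-draw method by at most a constant factor.

(ii) Condition (A3) cannot be omitted. Let $\mathsf H=\mathbb R$, $x_0=0$, and $T_y=\operatorname{proj}_{[1-y,+\infty[}$, with $k$ uniform on $[0,1]$. Then (A1) and (A2) hold with $q=1$. For $M_n=\lambda_n=1$, however, $1-x_n=\min_{i\le n}k_i=O(n^{-1}\log n)$ a.s.

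## 4. Application to Chebyshev centers

We specialize [8, Problem 5.1] to convex bodies. The Euclidean norm of $\mathbb R^N$ is denoted by $|\cdot|$.

**Problem 4.1.** Let $N\ge2$, and let $S\subset\mathbb R^N$ be compact and convex, with nonempty interior and diameter $D$. Let $k$ be uniform on $K=S$, and let $\alpha\ge\max_{y\in S}|y|$. In $\mathsf H=\mathbb R^N\times\mathbb R$, let $T_y$ be the projector onto $Z_y=\{(u,\rho):|u-y|\le\rho\}$. Find the projection $z=(\bar u,\bar\rho)$ of $x_0=(0,-\alpha)$ onto $Z$.

Here $Z$ is the epigraph of $R(u)=\max_{y\in S}|u-y|$, and $\bar\rho=R(\bar u)>0$. Let $x=(u,\rho)$. The function $x\mapsto|y-u|-\rho$ is $\sqrt2$-Lipschitz, so
$$\|T_yx-x\|\ge(|y-u|-\rho)/\sqrt2.\tag{4.1}$$
If $|y-u|>\rho\ge0$, the projection formula for the second-order cone [5] gives
$$T_yx-x=\frac{|y-u|-\rho}2\Big(\frac{y-u}{|y-u|},1\Big).\tag{4.2}$$
Finally, shrinking $S$ toward a point $v\in S$ shows that
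$$\mathsf P(|k-v|\le t)\ge\min\{1,t/D\}^N.\tag{4.3}$$

The *regular simplex* is the convex hull of unit vectors $v_0,\dots,v_N$ with $\langle v_i,v_j\rangle=-1/N$ for $i\ne j$. Its facets are at distance $1/N$ from the origin.

### 4.1. Exact rates

**Corollary 4.2.** *In Problem 4.1, the following hold.*

*(i) Let $S$ be a polytope and let $\kappa<(N-1)/(N+1)$, which includes every constant block size. Almost surely, no run satisfies $G_n=o(m_n^{-1/(N+1)})$. Every regular run satisfies $G_n\asymp m_n^{-1/(N+1)}$, almost surely and in expectation.*

*(ii) For the regular simplex, (i) holds for all $\kappa<1-1/N$. Moreover, regular runs with constant block size satisfy $\mathsf E\|x_n-z\|^2\asymp n^{-2/(N+1)}$.*

*Proof.* (i): Condition (A1) is clear.

For (A2), set $\sigma(y)=(\bar\rho-|y-\bar u|)/\sqrt2$, so that $B(z;\sigma(y))\subset Z_y$. Let $V$ be the set of vertices and $\delta_S$ the least distance between two of them. If $y=\sum\omega_jv_j$ is a convex combination of the vertices, then
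$$\bar\rho^2-|y-\bar u|^2\ge\frac12\sum_{i,j}\omega_i\omega_j|v_i-v_j|^2\ge\frac{\delta_S^2}2\big(1-\max_j\omega_j\big)\ge\frac{\delta_S^2}{2D}\operatorname{dist}(y,V).$$
Hence, for a constant $C_S$,
$$\operatorname{dist}(y,V)\le C_S\,\sigma(y),\tag{4.4}$$
and (A2) holds with $q=N$.

For an interior point $y$ of $S$, we have $|\bar u|\le|\bar u-y|+|y|<\bar\rho+\alpha$. Thus, for $x$ near $z$, the line $\mathbb R(x-x_0)$ contains no vector $(v,1)$ with $|v|=1$. By (4.2) and compactness, (A3) holds with $J=2$.

Let $x=(u,\rho)\in B(x_0;d)$, and set $\xi(x)=R(u)-\rho$. Then $\xi(x)\ge0$, because $x\notin\operatorname{int}Z$. Since $(u,R(u))\in Z$,
$$\xi(x)\ge d-\|x-x_0\|\ge G(x)/(2d).\tag{4.5}$$
Apply (4.3) at a point of $S$ farthest from $u$, and use (4.1). This gives
$$\mathsf P\big(\|T_kx-x\|\ge\xi(x)/\sqrt8\big)\ge\min\{1,\xi(x)/(2D)\}^N.\tag{4.6}$$
Since $\xi$ is bounded on $B(x_0;d)$, (A4) follows. Here $\kappa^*=(N-1)/(N+1)$, and Theorems 3.1 and 3.2 apply.

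(ii): We have $R(u)\ge\max_j(1-\langle u,v_j\rangle)\ge1+|u|/N$ and $R(0)=1$. Hence $z=(0,1)$ and $d=1+\alpha\ge2$. On $B(x_0;d)$ we have $\rho\le1$, so
$$\xi(x)\ge\|x-z\|/N.\tag{4.7}$$
Together with (4.6), this gives (A5).

By (4.2) and (4.4), if $x\in B(z;\tau)$, $\sigma(y)\le\tau$, and $T_yx\ne x$, then the direction of $T_yx-x$ is within $O(\tau)$ of some $(v_j,1)/\sqrt2$. A convex combination of $N$ vertices has norm at least $1/N$, and the direction of $x-x_0$ is within $O(\tau)$ of $(0,1)$. Thus (A3) holds with $J=N+1$, $\theta=1/(2N)$, and $\tau$ small. Now $\kappa^*=1-1/N$, and the same theorems apply. ∎

**Remark 4.3.** The draws themselves allow a faster rate, as the usual scenario estimate shows; compare [7, 9]. Let $S$ be a polytope, let $\hat x_m$ be the projection of $x_0$ onto $\bigcap_{i\le m}Z_{k_i}$, and set $t_m=\max_{v\in V}\min_{i\le m}|k_i-v|$. Then $\hat x_m+(0,t_m)\in Z$, so $G(\hat x_m)\le2dt_m$. By (4.3), $\mathsf EG(\hat x_m)=O(m^{-1/N})$.

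For a convex polygon, an expected gap of $\epsilon$ is thus attainable with $O(\epsilon^{-2})$ draws. The method used in the experiment of [8], with $M_n=\lambda_n=1$, needs on the order of $\epsilon^{-3}$ draws.

### 4.2. The block-size threshold

The threshold in Corollary 4.2(ii) cannot be raised, and the exponent in Theorem 3.1(i) cannot be lowered.

**Theorem 4.4.** *In Problem 4.1, let $S$ be the regular simplex. Let $\kappa\in[0,1[$, $M_0=1$, and $M_n=\lfloor m_n^\kappa\rfloor$ for $n\ge1$. Set*
$$a(\kappa)=\max\Big\{\frac1{N+1},\ \frac{1+N\kappa}{N(N+1)}\Big\}.$$
*Then the following hold almost surely.*

*(i) No run satisfies $G_n=O(m_n^{-a})$ with $a>a(\kappa)$.*

*(ii) The fully corrective run satisfies $G_n=O(m_n^{-a})$ for every $a<a(\kappa)$.*

A drawn point produces a cut only if it lies outside the current ball. To exploit a block that has a point near every vertex, we must therefore keep all the vertices outside that ball. For $x=(u,\rho)$, set
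$$b_j(x)=|v_j-u|-\rho,\qquad b(x)=\min_jb_j(x),$$
and note that $\xi(x)=\max_jb_j(x)$. Given $t>0$, a block is *clean* if none of its points is within $4t$ of a vertex. It is *complete* if every vertex is within $t$ of one of its points.

**Lemma 4.5.** *For the regular simplex, there is $\tau_0>0$ such that the fully corrective run has the following properties whenever $G_n\le\tau_0$ and $0<t\le\tau_0$.*

*(i) If block $n$ is clean, then $b(x_{n+1})\ge\min\{2t,\ b(x_n)+s_n/(2N)\}$.*

*(ii) If block $n$ is complete and $b(x_n)\ge2t$, then $G_{n+1}\le2d(t+16N^2G_n^2)$.*

*Proof.* Write $x_n=(u,\rho)$ and $x_{n+1}=(u',\rho')$. Both are within $\sqrt{\tau_0}$ of $z$. All $o(\cdot)$ terms are uniform as $\tau_0\to0$.

(i): If $g_i\ne0$, then $|k_i-u|>\rho$, so $\sigma_i=o(1)$. By (4.4) and (4.2), there is a vertex $v_j$ with $k_i=v_j+o(1)$ and $g_i/\|g_i\|=(v_j,1)/\sqrt2+o(1)$. Use the multipliers of Example 2.2(ii). Let $\sqrt2\,W_j$ be the sum of the $w_i$ over the points near $v_j$, and set $W=\sum_jW_j$. Fix $j$.

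Suppose first that $W_j>0$. Then $x_{n+1}$ lies on a supporting hyperplane of $Z_y$ for some point $y=v_j+o(1)$ of the block, so $|y-u'|\ge\rho'$. The inequality $\langle v_j-y,v_j\rangle\ge|v_j-y|/\sqrt2$ holds when $y$ is a vertex, and hence on $S$ by convexity. Therefore
$$b_j(x_{n+1})\ge|v_j-u'|-|y-u'|\ge\Big\langle v_j-y,\frac{y-u'}{|y-u'|}\Big\rangle\ge\frac{|v_j-y|}2\ge2t.$$

Suppose now that $W_j=0$. Then $p=\sum_lW_lv_l$ satisfies $W/N\le|p|\le W$ and $\langle p,v_j\rangle=-W/N$. Let $\Pi$ be the projector onto $(x_n-x_0)^\perp$. By (2.1),
$$\Pi(x_{n+1}-x_n)=\Pi(\nu_n\bar g_n)=(p,0)+o(W).$$
As $s_n=o(1)$, this forces $W=o(1)$. It follows that $\mu_n>0$, since otherwise $\ell_{n+1}\le\sqrt2W$. By complementary slackness, $x_{n+1}-x_n$ is orthogonal to $x_n-x_0$, so it equals $(p,0)+o(W)$. The function $b_j$ is convex, with $\nabla b_j(x_n)=(-v_j,-1)+o(1)$. Hence
$$b_j(x_{n+1})-b_j(x_n)\ge W/N-o(W)\ge s_n/(2N).$$
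The two cases prove (i).

(ii): Choose points $y_j$ of the block with $|y_j-v_j|\le t$. Then $|y_j-u|>\rho$. By (4.2), the cut from $y_j$ gives $\rho'\ge\langle y_j-u',e_j\rangle$, where $e_j=(y_j-u)/|y_j-u|=v_j+o(1)$. The origin is a convex combination of the $e_j$, and $\big|e_j-y_j/|y_j|\big|\le2|u|/|y_j|$. Thus
$$\rho'\ge\min_j\langle y_j,e_j\rangle\ge\min_j\big(|y_j|-2|u|^2/|y_j|\big)\ge1-t-4|u|^2.$$
Consequently, $G_{n+1}\le2d(1-\rho')\le2d(t+4|u|^2)$.

It remains to bound $|u|$. Choose $j$ with $\langle u,v_j\rangle\ge|u|/N$. Since $b_j(x_n)>0$,
$$\rho<|v_j-u|\le1-|u|/N+|u|^2/2\le1-|u|/(2N).$$
Therefore $G_n=(1-\rho)(d+\rho+\alpha)-|u|^2\ge|u|/N-|u|^2\ge|u|/(2N)$, which proves (ii). ∎

*Proof of Theorem 4.4.* (i): This is Theorem 3.1(i) with $q=N$ and $J=N+1$.

(ii): For $\kappa<1-1/N$, apply Corollary 4.2(ii). Suppose that $\kappa\ge1-1/N$, so that $a(\kappa)=a_1>\kappa/N$. By (3.3) and monotonicity, $G_n\to0$ a.s. It suffices to prove the bound for a fixed $a\in\,]\kappa/N,a_1[$. Choose $a'\in\,]a,a_1[$. For a large integer $h$, set
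$$t=2^{-ha'},\qquad t'=2^{-ha},\qquad\pi=2^{h\kappa}t^N,\qquad P=\lceil1/\pi\rceil.$$
Then $\pi\to0$, while $2^{h(1-\kappa)}\pi^{N+1}=2^{hN(N+1)(a_1-a')}$ grows geometrically. Below, $c_2>0$ is independent of $h$ and may decrease from line to line.

Say that block $n$ has *level* $h$ if $2^h\le m_n<2^{h+1}$. There are on the order of $2^{h(1-\kappa)}$ such blocks, each with on the order of $2^{h\kappa}$ points. Each is clean with probability $1-O(\pi)$. Splitting a block into $N+1$ nearly equal parts and using (4.3), we see that it is complete with probability at least $c_2\pi^{N+1}$.

From the blocks of level $h$, form at least $c_22^{h(1-\kappa)}\pi$ disjoint groups of $2P$ consecutive blocks. A group is *successful* if:

(a) its first $P$ blocks are clean;

(b) these $P$ blocks can be split into $h^2$ intervals, each of which contains a point within $t'$ of every vertex;

(c) among its last $P$ blocks, there is a complete one that is preceded there only by clean ones.

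Event (a) has probability at least $c_2$. Using intervals of nearly equal lengths and (4.3), event (b) fails with probability at most $(N+1)h^2\exp(-c_2(t'/t)^N/h^2)$, which tends to $0$. Event (c) is independent of (a) and (b). It is a union of $P$ disjoint events, each of probability at least $c_2\pi^{N+1}$. A group is therefore successful with probability at least $c_2\pi^N$. The groups are independent, so all of them fail with probability at most $\exp(-c_22^{h(1-\kappa)}\pi^{N+1})$. This is summable in $h$. Almost surely, every large level has a successful group.

Let $\Gamma_h$ be the value of $G_n$ at the first block of level $h$. We claim that, for large $h$,
$$\Gamma_{h+1}\le4dt'+32dN^2\Gamma_h^2.\tag{4.8}$$
We may assume that $\Gamma_{h+1}>4dt'$. Then (4.5) gives $\xi(x_n)>2t'$ throughout level $h$. Set $f(x)=\max\{0,2t-b(x)\}$. By Lemma 4.5(i), every clean block satisfies
$$f(x_{n+1})\le\max\{0,\ f(x_n)-s_n/(2N)\}.\tag{4.9}$$

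Consider an interval from (b) in a successful group. Let $x$ be its first iterate, and choose $j$ with $b_j(x)=\xi(x)$. Some block $n$ of the interval has a point within $t'$ of $v_j$. By (4.1) and Example 2.2(ii),
$$\sqrt2\,s_n\ge b_j(x_n)-t'\ge\xi(x)-t'-\sqrt2\|x_n-x\|.$$
The steps in the interval thus have total length at least $\xi(x)/\sqrt8$. If $f(x)>0$, then $b(z)=0$ and (4.7) give
$$f(x)+t=3t-b(x)\le3t+\sqrt2\|x-z\|\le3N\xi(x).$$
By (4.9), over each interval either $f$ reaches $0$, or $f+t$ is multiplied by a factor of at most $1-1/(17N^2)$. For large $h$, the initial value of $f+t$ is at most $1$, and $(1-1/(17N^2))^{h^2}<t$. Hence $f=0$ after the first $P$ blocks. By (4.9), it remains $0$ until the complete block in (c), where Lemma 4.5(ii) gives (4.8).

Since $\Gamma_h\to0$, (4.8) implies that $\Gamma_{h+1}\le4d\,2^{-ha}+\Gamma_h/4$ for large $h$. As $a<1$, we obtain $\Gamma_h=O(2^{-ha})$. Because $(G_n)$ is nonincreasing, $G_n=O(m_n^{-a})$. ∎
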